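\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calB{\mathcal{B}}
\def\calL{\mathcal{L}}
\def\calP{\mathcal{P}}
\def\calU{\mathcal{U}}
\def\calV{\mathcal{V}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Res}{Res}

\title{Minimax Rates for Natural-Parameter Treatment Effects\\ in Multi-Arm Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional odds ratios are not collapsible, so even a randomized trial must account for the baseline risk in order to estimate them. The usual estimators have a bias that is quadratic in the error of the baseline. We show that this barrier is special to two arms and a binary response. Consider a trial with $K+1$ arms, an exponential family response with $m+1$ levels, a linear model for the heterogeneous effects, and an $\alpha$-H\"older baseline in $d$ covariates. Under a non-degeneracy condition, the effects can be estimated at the root-$n$ rate if and only if $\alpha\ge d/(2q)$, where $q=m(K+1)$. The effects of the additional arms need not be known or related to each other. Below the threshold we find the minimax rate up to constants for $\alpha\le1$, where it depends on the parity of $q$, and the minimax exponent for every $\alpha$ when $q$ is even.
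\end{abstract}

\noindent\textbf{Keywords:} Heterogeneous treatment effect; Odds ratio; Multi-valued treatment; Minimax rate

\section{Introduction}

Gao and Hastie (2021) proposed to measure heterogeneous treatment effects by the difference in natural parameters (DINA), which for a binary response is the conditional log odds ratio. They sought estimators that stay accurate when the baseline, the natural parameter under control, is much more complicated than the effect. If the nuisance functions are learned with error $c_n$, their estimator has error of order $c_n^2+n^{-1/2}$. They state the same guarantee for multi-valued treatments.

In this paper we ask how complicated the baseline can be. We concentrate on randomized trials with discrete responses, for two reasons.
\begin{enumerate}
\item A trial removes confounding and leaves only non-collapsibility. A linear model for the difference in means can then be fitted at the root-$n$ rate with no smoothness of the baseline. Any smoothness that DINA requires is a cost of the natural parameter scale.
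\item The number of arms is chosen by the investigator. It matters for design whether this number changes what can be learned.
\end{enumerate}

One might expect that it does not. An additional arm brings its own unknown effect, and it improves the estimate of the baseline by a constant factor at most. We show that it nevertheless changes the rate of convergence.

Suppose there are $K+1$ arms and $m+1$ response levels, and the baseline is $\alpha$-H\"older on $[0,1]^d$. Define
\begin{equation}\label{eq:rho}
q=m(K+1),\quad q'=2\lfloor q/2\rfloor,\quad \alpha_1=\min(\alpha,1),\quad
\rho=\min\Big\{\frac12,\ \frac{q\alpha+q'\alpha_1}{d+2q'\alpha_1}\Big\}.
\end{equation}
Under a non-degeneracy condition we prove the following.
\begin{enumerate}
\item An explicit estimator of DINA attains the rate $n^{-\rho}$, with no smoothness assumption on the covariate density.
\item Root-$n$ estimation is possible if and only if $\alpha\ge d/(2q)$. With a binary response and a Lipschitz baseline, a two-arm trial can thus accommodate four covariates, a three-arm trial six, and a four-arm trial eight.
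\item The rate $n^{-\rho}$ is minimax up to constants when $\alpha\le1$. It is minimax up to a factor $n^{o(1)}$ for every $\alpha$ when $q$ is even.
\end{enumerate}
The exponent is left undetermined only when $q$ is odd and $1<\alpha<d/(2q)$.

Section~\ref{sec:background} sets up the problem and reviews related work. Section~\ref{sec:noncollapsibility} explains why additional arms help. Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discussion} lists limitations and open questions. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Problem formulation}

We observe $n$ independent copies of $(X,T,Y)$. Here $X\in[0,1]^d$ is the covariate vector, $T\in\{0,\dots,K\}$ is the assigned arm, and $Y=Y(T)\in\{0,\dots,m\}$ is the corresponding potential outcome. We take $K,m\ge1$.

\begin{assumption}[Randomized trial]\label{a:trial}
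The potential outcomes are independent of $T$ given $X$. The propensity scores $e_t(x)=\PP(T=t\mid X=x)$ are known and bounded away from zero. The covariates have an unknown density $f\le\bar f$, where $\bar f>1$.
\end{assumption}

Let $\kappa_0,\dots,\kappa_m>0$ be known and put $M(w)=\sum_y\kappa_yw^y$. The Bernoulli family has $M(w)=1+w$, and the binomial family has $M(w)=(1+w)^m$. Write $\|\eta\|_\alpha$ for the H\"older norm. It is the sum of the supremum norms of the derivatives of order $0,\dots,\lceil\alpha\rceil-1$ and the H\"older constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest of these derivatives.

\begin{assumption}[Semi-parametric model]\label{a:model}
The response follows
\[
\PP(Y=y\mid T=t,X=x)=\frac{\kappa_ye^{y\eta_t(x)}}{M(e^{\eta_t(x)})},\qquad
\eta_t(x)=\eta(x)+\phi_t(x)^\top\beta .
\]
The maps $\phi_t:[0,1]^d\to\RR^p$ are known and Lipschitz, with $\phi_0=0$. The parameter $\beta$ lies in a compact convex set $\calB$, and $\|\eta\|_\alpha\le L$.
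\end{assumption}

The DINA of arm $t$ is $\tau_t(x)=\phi_t(x)^\top\beta$. The main example is the multi-valued model of Gao and Hastie (2021),
\begin{equation}\label{eq:modifiers}
\tau_t(x)=V(x)^\top\beta_t,\qquad 1\le t\le K,
\end{equation}
where $V(x)$ is a vector of effect modifiers and the $\beta_t$ are unrelated. Taking $V=1$ gives constant effects.

\subsection{Literature}

Generalized partially linear models go back at least to Severini and Staniswalis (1994). Gao and Hastie (2021) carry the approach of Robinson (1988) and Nie and Wager (2021) over to the natural parameter scale. For odds ratios, Tchetgen Tchetgen et al.\ (2010) and Liu et al.\ (2021) give doubly robust estimators. Their second nuisance function is the propensity score given $Y=0$. It depends on the baseline, so their remainder is quadratic in the baseline error even in a trial. Jin and Syrgkanis (2025) show that a squared error is unavoidable for an average log odds difference, when the effect is not modeled and only mean squared errors of the nuisance estimates are known.

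For many functionals with a quadratic remainder, the root-$n$ threshold is $\alpha=d/4$ (Robins et al., 2008, 2009). The problem closest to ours is estimation of a constant variance in random-design regression. Robins et al.\ (2008) use close pairs to attain the rate $n^{-4\alpha/(d+4\alpha)}$ when $\alpha<\min(1,d/4)$, and Shen et al.\ (2020) prove a matching lower bound in one dimension. For differentiable regression functions and rough designs, Dobriban et al.\ (2026) construct two-scale contrasts, and Aronow and Lopatto (2026) obtain nearly minimax bounds. We take close pairs, two-scale contrasts and the adversarial use of the design density from this line of work. The case $q=2$ of our results is its analogue for the odds ratio, and our main contribution concerns $q\ge3$.

Scores that are orthogonal to higher order are studied by Waterman and Lindsay (1996), Mackey et al.\ (2018) and Bonhomme et al.\ (2024). The last paper treats general conditional likelihoods and notes that discrete responses limit the available order. These works give sufficient conditions on a plug-in estimator and do not give H\"older minimax rates. Our estimating equations are also related to functional differencing in panel models (Bonhomme, 2012; Honor\'e and Weidner, 2020).

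Our lower bounds obtain priors by convex duality, as in Lepski et al.\ (1999) and Polyanskiy and Wu (2019). Like Shen et al.\ (2020) and Kennedy et al.\ (2024), we use designs with small gaps. The arrangement of scales in Lemma~\ref{l:kernel} resembles the hyperbolic truncation of Robins et al.\ (2008).

\section{Non-collapsibility with several arms}\label{sec:noncollapsibility}

In this section the response is binary. Let $\mu_t$ be the success probability in arm $t$ at a given $x$. Let $\hat\mu_t$ be the same probability computed with the true $\beta$ and a working baseline $\hat\eta$, and put $v=e^{\eta-\hat\eta}-1$. For small $v$,
\begin{equation}\label{eq:expand}
\frac{\mu_t-\hat\mu_t}{\hat\mu_t(1-\hat\mu_t)}=\frac{v}{1+\hat\mu_tv}=v-\hat\mu_tv^2+\hat\mu_t^2v^3-\cdots .
\end{equation}
The first term is common to all arms, and the centering of Gao and Hastie (2021) removes it. The second term is the attenuation described by Gail et al.\ (1984). With two arms it cannot be told apart from a change in the effect, because any two numbers are the values of some linear function of $\hat\mu_t$.

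With more arms, the attenuation has a recognizable shape. The coefficient of $v^j$ in \eqref{eq:expand} is a polynomial of degree $j-1$ in $\hat\mu_t$. If the $\hat\mu_t$ are distinct, a divided difference across the arms removes the first $K$ terms:
\begin{equation}\label{eq:divided}
\sum_{t=0}^K\frac{\mu_t-\hat\mu_t}{\hat\mu_t(1-\hat\mu_t)\prod_{s\ne t}(\hat\mu_s-\hat\mu_t)}
=\frac{v^{K+1}}{\prod_{t}(1+\hat\mu_tv)} .
\end{equation}
This leaves one equation at each $x$ for $K$ unknown effects. The equation changes with the baseline risk, however, so patients at different levels of risk can together determine all $K$ effects.

\section{DINA with a rough baseline}\label{sec:method}

We first extend \eqref{eq:divided} to general $m$. Fix $x$ and $\beta$, and write
\[
z=e^{\eta(x)},\qquad \theta_t=e^{\phi_t(x)^\top\beta},\qquad Q(w)=\prod_{t=0}^KM(\theta_tw).
\]
The polynomial $Q$ has degree $q$. For $c=(c_*,(c_{t,y})_{0\le t\le K,\,1\le y\le m})\in\RR^{q+1}$, define
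\begin{equation}\label{eq:A}
f_t(w)=\sum_{y=1}^mc_{t,y}\frac{\kappa_y(\theta_tw)^y}{M(\theta_tw)},\qquad
(Ac)(w)=Q(w)\Big\{c_*+\sum_{t=0}^Kf_t(w)\Big\}.
\end{equation}
Then $Ac$ is a polynomial of degree at most $q$. In the monomial basis, $A$ is a square matrix whose entries are polynomials in the $\theta_t$. Let $D=D(x;\beta)$ be its determinant.

Given a polynomial $P$ of degree at most $q$, take $c=\operatorname{adj}(A)P$ at $x=X$, put $c_{t,0}=0$, and define the statistic
\[
U_\beta[P]=c_*+\frac{c_{T,Y}}{e_T(X)} .
\]
Its sensitivity to $\beta$ is measured by
\[
g(x)=\EE\big[\nabla_\beta U_\beta[P]\mid X=x\big]\quad\text{with}\quad P(w)=(w-z)^q .
\]
This is a known smooth function of $\beta$, $\eta(x)$ and the $\phi_t(x)$.

\begin{claim}\label{c:identity}
\begin{enumerate}
\item[(a)] $D\neq0$ if and only if no two of the polynomials $M(\theta_tw)$ share a root. For binary and binomial responses, this means that $\tau_0(x),\dots,\tau_K(x)$ are distinct.
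\item[(b)] At the true $\beta$, $\EE[U_\beta[P]\mid X=x]=D\,P(z)/Q(z)$.
\item[(c)] If $D\ne0$, then
\[
g(x)=zD\sum_t\phi_t(x)\Res_t\frac{(w-z)^{q-2}}{Q(w)},
\]
where $\Res_t$ is the sum of the residues at the roots of $M(\theta_tw)$.
\end{enumerate}
\end{claim}

The next condition plays the role of the eigenvalue condition of Gao and Hastie (2021).

\begin{assumption}[Non-degeneracy]\label{a:rank}
The smallest eigenvalue of $\EE[D(X;\beta)^2g(X)g(X)^\top]$ is at least a fixed $c_0>0$.
\end{assumption}

The matrix is non-singular when the arms differ and the baseline varies among patients who share the same effect modifiers.

\begin{claim}\label{c:rank}
In model \eqref{eq:modifiers}, suppose that $\EE[VV^\top]$ is non-singular and that $D\ne0$ almost surely. Suppose also that the conditional law of $\eta(X)$ given $V$ almost surely has at least $q-1$ support points. Then $\EE[D^2gg^\top]$ is non-singular.
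\end{claim}

We write $\calP$ for the set of distributions that satisfy Assumptions~\ref{a:trial}--\ref{a:rank}. The unknowns are $\beta$, $\eta$ and $f$, and everything else is fixed.

\subsection{Interpretation}

By Claim~\ref{c:identity}(b), the statistic $U_\beta[(w-e^{\hat\eta(X)})^q]$ has a bias of order $|\hat\eta-\eta|^q$. It is a higher-order orthogonal score in the sense of Bonhomme et al.\ (2024). Even with an optimal regression estimator $\hat\eta$, the resulting bound $n^{-q\alpha/(2\alpha+d)}$ is too large for our purpose.

We therefore replace $\hat\eta$ by neighboring patients. Products of the statistics $U_\beta$ across patients estimate polynomials in their values $z_j$, up to bounded weights. Suppose $\alpha\le1$. For even $q$ we estimate $(z_0-z_1)^q$ for pairs of patients whose covariates are unusually close. For odd $q$ this fails, because the sensitivities of the two patients to $\beta$ cancel. We then estimate $(z_0-z_1)^{q-1}(z_0-z_2)$, where the third patient is at the typical distance $n^{-1/d}$. This is the origin of $q'$ in \eqref{eq:rho}. For $\alpha>1$, the differences are replaced by residuals from polynomial interpolation.

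\subsection{Algorithm}

Let $h=1/\lceil n^{1/d}\rceil$ and $\delta=1/\lceil n^{(1-2\rho)/d}\rceil$. Divide $[0,1]^d$ into coarse cells of side $h$, and divide these into fine cells of side $\delta h$. Let $S$ be the number of monomials in $d$ variables of degree less than $\alpha$. Fix a small $\zeta_0>0$ that depends only on $\calP$.

Call a tuple $\mathbf i=(i_0,\dots,i_{2S})$ of distinct patients \emph{admissible} if it meets three conditions.
\begin{enumerate}
\item All the covariates lie in one coarse cell.
\item $X_{i_0}$ and $X_{i_1}$ lie in one fine cell.
\item After the coarse cell is rescaled to $[0,1]^d$, the Vandermonde determinants of $(X_{i_1},\dots,X_{i_S})$ and of $(X_{i_{S+1}},\dots,X_{i_{2S}})$ have absolute value at least $\zeta_0$.
\end{enumerate}
Let $l_1,\dots,l_S$ and $l_{S+1},\dots,l_{2S}$ be the Lagrange polynomials of degree less than $\alpha$ for these two sets of points. Define
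\[
R_1=w_0-\sum_{j=1}^Sl_j(X_{i_0})w_j,\qquad
R_2=w_0-\sum_{j=S+1}^{2S}l_j(X_{i_0})w_j,\qquad
P_{\mathbf i}=R_1^{q'}R_2^{\,q-q'} .
\]
Expand $P_{\mathbf i}$ in monomials and replace $\prod_{j=0}^{2S}w_j^{k_j}$ by $\prod_{j=0}^{2S}U_{\beta}[w^{k_j}]$, with the $j$th factor computed from patient $i_j$. Denote the result by $U_{\mathbf i}(\beta)$.

\begin{algo}\label{algo}
Split the data into three folds of nearly equal size.
\begin{enumerate}
\item \emph{Pilot baseline.} On the controls of fold one, estimate the mean of $Y$ by a histogram with about $\sqrt n$ cells. Clip the estimate to the range allowed by $|\eta|\le L$, and apply the canonical link to get $\hat\eta$.
\item \emph{Pilot effect.} On fold two, maximize the likelihood over $\calB$ with offset $\hat\eta$ to get $\tilde\beta$. Let $\hat g$ be $g$ evaluated at $(\tilde\beta,\hat\eta)$.
\item \emph{Final estimate.} On fold three, form
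\[
\Psi(\beta')=\frac1{n\delta^d}\sum_{\mathbf i\ \mathrm{admissible}}\hat g(X_{i_0})\,U_{\mathbf i}(\beta').
\]
Output a minimizer $\hat\beta$ of $\|\Psi(\beta')\|$ over $\{\beta'\in\calB:\|\beta'-\tilde\beta\|\le1/\log n\}$.
\end{enumerate}
\end{algo}

The pilots only supply weights and a region in which to search. Their rates do not affect the rate of $\hat\beta$.

\subsection{Theoretical properties}

\begin{theorem}\label{t:upper}
For every $\alpha>0$, Algorithm~\ref{algo} satisfies
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\calP}\ \PP\big(\|\hat\beta-\beta\|>Cn^{-\rho}\big)=0 .
\]
\end{theorem}

For example, take a binary response and a Lipschitz baseline in ten covariates. With two, three, four and five arms, the rates are $n^{-2/7}$, $n^{-5/14}$, $n^{-4/9}$ and $n^{-1/2}$. The next section shows that none of them can be improved.

\section{Lower bounds}\label{sec:lower}

A lower bound requires the model to have some room for perturbation.

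\begin{assumption}[Interior point]\label{a:interior}
There are $\beta^\circ$ in the interior of $\calB$ and $\eta^\circ$ with $\|\eta^\circ\|_\alpha<L$ such that $D(x;\beta^\circ)\ne0$ for all $x$. At $(\beta^\circ,\eta^\circ)$ and the uniform design, the eigenvalue in Assumption~\ref{a:rank} is strictly larger than $c_0$.
\end{assumption}

By Claim~\ref{c:rank}, this holds for binary or binomial responses with constant effects whenever $\calB$ has an interior point and $c_0$ is small. It suffices to take distinct effects and a non-constant $\eta^\circ$.

\begin{theorem}\label{t:lower}
Suppose Assumption~\ref{a:interior} holds, and fix any $\zeta>0$. Let
\[
r_n=\begin{cases}
n^{-\rho}, & \text{if }\alpha\le1\text{ or }\alpha\ge d/(2q),\\[2pt]
n^{-q(\alpha+1)/(d+2q)-\zeta}, & \text{if }1<\alpha<d/(2q).
\end{cases}
\]
Then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\calP}\ \PP\big(\|\hat\beta-\beta\|\ge c\,r_n\big)\ge\frac14 ,
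\]
where the infimum is over all estimators.
\end{theorem}

Both $\rho$ and $q(\alpha+1)/(d+2q)$ are below $1/2$ when $\alpha<d/(2q)$. They coincide if in addition $\alpha>1$ and $q$ is even. The two theorems therefore give the following.

\begin{corollary}
Under Assumption~\ref{a:interior}, $\beta$ can be estimated at the root-$n$ rate uniformly over $\calP$ if and only if
\[
\alpha\ \ge\ \frac{d}{2m(K+1)} .
\]
The minimax rate is $n^{-\rho}$ if $\alpha\le1$, and it is $n^{-\rho+o(1)}$ for every $\alpha$ if $q$ is even.
\end{corollary}

The proof of Theorem~\ref{t:lower} starts from a dimension count. At each $x$ there are $q$ free response probabilities, so their derivative in $\beta$ is a combination of their first $q$ derivatives in the baseline. These derivatives act on one patient at a time, whereas a H\"older perturbation also moves the patient's neighbors. We combine perturbations at many scales so that their effects on the neighbors cancel, except in rare configurations. A separation argument then turns this cancellation into a pair of priors.

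\section{Discussion}\label{sec:discussion}

For responses with finitely many levels, the smoothness needed to overcome non-collapsibility is inversely proportional to the number of free response probabilities. Several questions remain.
\begin{enumerate}
\item \emph{Odd $q$ with a differentiable baseline.} For odd $q$ and $1<\alpha<d/(2q)$, we have shown only that the exponent lies between $\rho$ and $q(\alpha+1)/(d+2q)$.
\item \emph{Constants.} Our results concern rates. Divided differences amplify noise when the arms are similar or the baseline varies little, so the gains may require large samples. Assumption~\ref{a:rank} excludes two identical arms, and Algorithm~\ref{algo} uses the value of $\alpha$.
\item \emph{Regular designs.} Our least favorable densities depend on $n$ and vanish on a set of small fixed volume. We have not proved the lower bounds for densities that are bounded away from zero.
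\item \emph{Observational studies.} The lower bounds remain valid when the propensity scores are unknown. The estimator uses them, and the rates should then depend on their smoothness too.
\end{enumerate}

\appendix
\section{Proofs}

Constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the distribution in $\calP$, and all $O_P$ statements are uniform over $\calP$.

\subsection{Estimating equations}

\begin{proof}[Proof of Claim~\ref{c:identity}]
(a) If two of the polynomials share a root, then $Q$ and every $Q(w)/M(\theta_tw)$ vanish there, so $A$ is not onto. Suppose no root is shared and $Ac=0$. Poles from different arms cannot cancel, so no $f_t$ has a pole. Each $f_t$ is bounded at infinity and vanishes at zero. Hence $f_t=0$ for all $t$, and $c=0$.

(b) The conditional mean is $c_*+\sum_tf_t(z)=(Ac)(z)/Q(z)$, and $A\operatorname{adj}(A)P=DP$.

(c) For $P=(w-z)^q$, the mean in (b) is zero for every $\beta$. Differentiate this identity in $\beta$. The probabilities in arm $t$ depend on $\beta$ only through $\theta_tz$, so
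\begin{equation}\label{eq:g}
g(x)=-z\sum_t\phi_t(x)f_t'(z).
\end{equation}
If $D\ne0$, then $f_t$ equals, up to a constant, the sum of the principal parts of $DP/Q$ at the roots of $M(\theta_tw)$. That is,
\[
f_t(w')=\text{const}+D\Res_t\frac{P(w)}{Q(w)(w'-w)} .
\]
Differentiating at $w'=z$ and substituting in \eqref{eq:g} gives the formula.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:rank}]
Suppose $b=(b_1,\dots,b_K)$ satisfies $b^\top g=0$ almost surely, and put $b_0=0$. Given $V$, the polynomial $Q$ is fixed. By Claim~\ref{c:identity}(c), the polynomial
\[
z\mapsto\sum_t(V^\top b_t)\Res_t\frac{(w-z)^{q-2}}{Q(w)}
\]
has at least $q-1$ roots. Its degree is at most $q-2$, so it is zero. The powers $(w-z)^{q-2}$ span the polynomials of degree at most $q-2$. Hence $\sum_t(V^\top b_t)\Res_t(P/Q)=0$ for every such $P$, real or complex.

Let $\omega_t$ be a root of $M(\theta_tw)$, and for $t\ge1$ take $P=Q/\{(w-\omega_0)(w-\omega_t)\}$. This gives $V^\top b_t=0$ almost surely, so $b_t=0$.
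\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\emph{Step 1: pilots.} For bounded responses and any design, a histogram with $k$ cells estimates an $\alpha_1$-H\"older mean with integrated squared error $O_P(k/n+k^{-2\alpha_1/d})$ (Gy\"orfi et al., 2002, Chapter 4). Since $e_0$ is bounded below, $\|\hat\eta-\eta\|_{L^2(f)}=O_P(n^{-c})$.

By \eqref{eq:g}, $|b^\top g|\le C\sum_t|b^\top\phi_t|$ for every $b$. Assumption~\ref{a:rank} thus bounds the eigenvalues of $\EE[\phi_T\phi_T^\top]$ away from zero. The average log-likelihood on fold two is therefore strongly concave on $\calB$ with probability tending to one. Its gradient at $\beta$ is $O_P(n^{-1/2}+\|\hat\eta-\eta\|_{L^2(f)})$. Hence $\|\tilde\beta-\beta\|$ and $\|\hat g-g\|_{L^2(f)}$ are $O_P(n^{-c})$. From now on we condition on the first two folds.

\emph{Step 2: variances.} The coefficients of $P_{\mathbf i}$ are bounded. So are $\hat g$, $U_{\mathbf i}$ and the first two derivatives of $U_{\mathbf i}$ on $\calB$. The expected number of admissible tuples is at most $Cn\delta^d$.

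Disjoint tuples give independent summands. Consider two overlapping tuples that involve $r$ patients in total. If both are admissible, then all $r$ patients share a coarse cell and two specified patients share a fine cell. This has probability at most $Cn^{-(r-1)}\delta^d$. The same bound holds for the product of the two probabilities of admissibility, and there are at most $Cn^r$ such pairs of tuples. Every entry of $\Psi(\beta)$ and $\nabla\Psi(\beta)$ therefore has variance at most $C/(n\delta^d)\le Cn^{-2\rho}$. Also $\sup_{\calB}\|\nabla^2\Psi\|=O_P(1)$.

\emph{Step 3: bias.} Fix an admissible tuple. Write $y_j$ for its rescaled covariates and $z_j=e^{\eta(X_{i_j})}$. By Claim~\ref{c:identity}(b), the mean of $U_{\mathbf i}(\beta)$ given the covariates is $P_{\mathbf i}(z_0,\dots,z_{2S})$ times a bounded factor.

Subtract from $e^\eta$ its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a point of the coarse cell. In rescaled coordinates the remainder $\psi$ satisfies $|\psi|\le Ch^\alpha$ and $|\psi(y)-\psi(y')|\le Ch^\alpha|y-y'|^{\alpha_1}$. Both $R_1$ and $R_2$ annihilate the Taylor polynomial. So at $(z_0,\dots,z_{2S})$ we have $|R_2|\le Ch^\alpha$ and
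\[
|R_1|=\Big|\psi(y_0)-\psi(y_1)-\sum_{j=1}^S\{l_j(y_0)-l_j(y_1)\}\psi(y_j)\Big|\le Ch^\alpha\delta^{\alpha_1}.
\]
By \eqref{eq:rho}, $\|\EE\Psi(\beta)\|\le Ch^{q\alpha}\delta^{q'\alpha_1}\le Cn^{-\rho}$. Together with Step 2, this gives $\Psi(\beta)=O_P(n^{-\rho})$.

\emph{Step 4: the derivative.} With $P_{\mathbf i}$ held fixed, the conditional mean of $\nabla U_{\mathbf i}(\beta)$ is a Lipschitz function of the values $\phi_t(X_{i_j})$ and $\eta(X_{i_j})$. Replacing all of them by their values at $X_{i_0}$ changes it by $O(h^{\alpha_1})$.

The polynomial $P_{\mathbf i}$ is homogeneous of degree $q$ and is unchanged when a constant is added to all its arguments. If every argument except the $j$th equals $z$, it therefore reduces to $p_j(w_j-z)^q$, where $p_j$ is the coefficient of $w_j^q$. By the product rule, the conditional mean after the replacement is
\[
\Big(\sum_jp_j\Big)\Big\{\frac{D}{Q(z)}\Big\}^{2S}g,\qquad\text{evaluated at }X_{i_0}.
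\]
For even $q$, $\sum_jp_j=1+\sum_{j=1}^Sl_j(y_0)^q\ge1$. For odd $q$, $\sum_jp_j=1$. Hence
\[
\nabla\Psi(\beta)=\EE\big[W(X)\,D^{2S}g(X)g(X)^\top\big]+o_P(1),
\]
where $0\le W\le C$ and
\[
W\ge c\,\big(f_{\delta h}\,f_h^{2S-1}-W_0\big).
\]
Here $f_{\delta h}$ and $f_h$ are the averages of $f$ over the fine and coarse cells. The term $W_0\ge0$ accounts for the tuples that fail only the third condition of admissibility. Integrating first over $X_{i_0}$ and using $f\le\bar f$ shows that $\EE W_0(X)$ is at most $2\bar f^{2S+1}$ times the volume of $\{|\text{Vandermonde determinant}|<\zeta_0\}$ in $[0,1]^{dS}$. This volume tends to zero with $\zeta_0$.

Let $b$ be a unit vector. Since $D$ and $g$ are bounded, Assumption~\ref{a:rank} gives an event of probability at least $c_1$ on which $D^{2S}(b^\top g)^2\ge c_1$. For any $t>0$, both $\PP(f_h(X)<t)$ and $\PP(f_{\delta h}(X)<t)$ are at most $t$. Taking $t=c_1/4$, and then $\zeta_0$ small, gives $\EE[WD^{2S}(b^\top g)^2]\ge c$.

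\emph{Step 5: conclusion.} With probability tending to one, $\beta$ lies in the search region. By Steps 2 and 4, with probability tending to one, $\|\Psi(\beta')-\Psi(\beta)\|\ge c\|\beta'-\beta\|$ throughout that region. Then $\|\hat\beta-\beta\|\le(2/c)\|\Psi(\beta)\|=O_P(n^{-\rho})$.
\end{proof}

\subsection{Reduction of the lower bound to one cell}

Fix a unit vector $b$ and put $\beta_s=\beta^\circ+sb$. If $\alpha\ge d/(2q)$, Theorem~\ref{t:lower} follows from the usual two-point argument with $s=0$ and $s=cn^{-1/2}$, baseline $\eta^\circ$ and the uniform design. From now on $\alpha<d/(2q)$, and $0\le s\le\Delta$ for some $\Delta\to0$ chosen below.

\emph{Perturbations.} Fix a small $\gamma>0$ and a closed cube $I\subset(0,1)^d$ of volume at least $1-\gamma$. Fix a smooth function $\chi$ that equals one on $I$ and has compact support in $(0,1)^d$. Divide the covariate space into $J$ equal cubic cells, with $n\le J\le n^2$, and identify each cell with $[0,1]^d$ by rescaling. Let
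\[
\calU=\{u:\|u\|_\alpha\le1\},\qquad \calV=\{v\text{ measurable}:|v|\le\gamma\},\qquad \epsilon=\gamma'J^{-\alpha/d}.
\]
In each cell choose some $(u,v)\in\calU\times\calV$. Use the baseline $\eta^\circ+\epsilon\chi u$ and the unnormalized design density $(1+v)\1_I$. Take $\gamma$ small and then $\gamma'$ small. By Assumption~\ref{a:interior}, all the resulting distributions belong to $\calP$ for large $n$.

\emph{Poisson sampling.} Let the patients of a cell form a Poisson process on $I$ with intensity $\nu(1+v)/|I|$, where $\nu=4n/J$. The cells are independent. With probability tending to one there are at least $n$ patients in total, and $n$ of them chosen at random form a sample from the distribution just described. It is enough to prove the lower bound in this experiment.

Consider one cell, with $N$ patients listed in random order. Let $\EE_0$ denote expectation under $s=0$, $u=0$, $v=0$. The likelihood ratio of the cell is
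\[
\Lambda_{s,u,v}=e^{-\nu\bar v}\prod_{i=1}^N\{1+v(X_i)\}\;\calL_{s,u},
\]
where $\bar v$ is the average of $v$ on $I$ and $\calL_{s,u}$ is the likelihood ratio of the responses. For large $n$, $\Lambda_{s,u,v}\ge c\,4^{-N}$. Define $\langle F,G\rangle=\EE_0[4^NFG]$, with norm $\|\cdot\|_0$. For a symmetric function $F$ of the data with $\|F\|_0=1$, put
\[
\Phi_s(u,v)=\langle F,\Lambda_{s,u,v}\rangle,\qquad
\omega_s=\sup_{\calU\times\calV}\Phi_s-\inf_{\calU\times\calV}\Phi_s .
\]

\begin{lemma}\label{l:dual}
Suppose that in every cell, and for all $F$, $s$, $u$ and $v$,
\begin{equation}\label{eq:key}
|\partial_s\Phi_s(u,v)|\le\frac{\omega_s+n^{-2}}{4\Delta}+\sigma .
\end{equation}
If $J\Delta^2\sigma^2$ is below a sufficiently small constant, then $\inf_{\hat\beta}\sup_{\calP}\PP(\|\hat\beta-\beta\|\ge\Delta/2)\ge1/4$ for large $n$.
\end{lemma}

\begin{proof}
Let $\xi=\sup_{s,u,v}|\Phi_s(u,v)-\Phi_0(u,v)|$, which is finite. Then $\omega_s\le\omega_0+2\xi$. Integrating \eqref{eq:key} gives $\xi\le(\omega_0+2\xi+n^{-2})/4+\Delta\sigma$, so $\xi\le\omega_0/2+n^{-2}+2\Delta\sigma$. It follows that
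\[
\inf\Phi_\Delta-\sup\Phi_0\le\xi-\omega_0\le n^{-2}+2\Delta\sigma .
\]
This holds for every unit vector $F$. By the separating hyperplane theorem, the convex hulls of $\{\Lambda_{0,u,v}\}$ and $\{\Lambda_{\Delta,u,v}\}$ are at distance at most $n^{-2}+2\Delta\sigma$. So there are finite mixtures $\bar\Lambda_0$ and $\bar\Lambda_\Delta$ of the two families with
\[
\EE_0\big(\bar\Lambda_0^{1/2}-\bar\Lambda_\Delta^{1/2}\big)^2
\le\EE_0\frac{(\bar\Lambda_0-\bar\Lambda_\Delta)^2}{\bar\Lambda_0}
\le C\|\bar\Lambda_0-\bar\Lambda_\Delta\|_0^2\le C(n^{-4}+\Delta^2\sigma^2).
\]
Use these mixtures independently across cells. The squared Hellinger distance between the two laws of the full data is at most $CJ(n^{-4}+\Delta^2\sigma^2)$, so their total variation distance is at most $1/4$. The values of $\beta$ under the two priors are $\Delta$ apart. Every estimator therefore errs by at least $\Delta/2$ with probability at least $3/8$ under one of them. Returning to a fixed sample size costs $o(1)$.
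\end{proof}

To verify \eqref{eq:key}, let $\partial_i$ denote differentiation in the baseline of patient $i$ alone. Write $\calL=\calL_{s,u}$ and
\[
\nabla^r\calL[u_1,\dots,u_r]=\sum_{i_1,\dots,i_r=1}^Nu_1(X_{i_1})\cdots u_r(X_{i_r})\,\partial_{i_1}\cdots\partial_{i_r}\calL .
\]
Derivatives of $\calL$ of any fixed order are bounded by $C^{N}$, and $\EE_0C^N$ is bounded because $\nu\le4$.

\begin{lemma}\label{l:score}
We have $\partial_s\calL=\sum_{i=1}^N\sum_{r=1}^qa_r(X_i)\,\partial_i^r\calL$ for uniformly bounded functions $a_r$, which may depend on $s$, $u$ and the cell. If $\alpha\le1$, then also $\|a_r\|_\alpha\le C$.
\end{lemma}

\begin{proof}
Fix $x$ and $s$, so that $D\neq0$ for large $n$. Let $\pi(\eta)\in\RR^q$ list the probabilities $\PP(Y=y\mid T=t,X=x)$ for $y\ge1$, as a function of the baseline value $\eta$. Suppose a vector $(c_{t,y})$ is orthogonal to the derivatives of $\pi$ of orders $1,\dots,q$ at $\eta$. For a suitable $c_*$, the polynomial $Ac$ in \eqref{eq:A} then has a root of order $q+1$ at $e^\eta$. So $Ac=0$, and $c=0$.

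These $q$ derivatives thus form a basis of $\RR^q$, and $\partial_s\pi=\sum_ra_r\pi^{(r)}$. The same identity holds for $y=0$ because the probabilities sum to one. The coefficients are smooth functions of $\beta_s$, $\phi_t(x)$ and $\eta^\circ+\epsilon u$ on a compact set, which gives both bounds.
\end{proof}

\begin{lemma}\label{l:markov}
For $1\le r\le q$, $v\in\calV$ and $u,u_1,\dots,u_r\in\calU$,
\[
\Big|\Big\langle F,\ \prod_i\{1+v(X_i)\}\,\nabla^r\calL[u_1,\dots,u_r]\Big\rangle\Big|\le C\epsilon^{-r}(\omega_s+n^{-2}).
\]
\end{lemma}

\begin{proof}
On the set $\sum_{j=0}^r|t_j|\le1$, the function
\[
(t_0,\dots,t_r)\mapsto\Phi_s(t_0u+t_1u_1+\dots+t_ru_r,v)-\Phi_s(0,v)
\]
is bounded by $\omega_s$. Its derivatives of order $k$ are bounded by $C_k\epsilon^k$. Fix $k>q$ such that $\epsilon^k\le n^{-2}$. The function and its derivatives up to order $q$ then differ by $O(n^{-2})$ from those of its Taylor polynomial of degree $k-1$.

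All norms on polynomials of fixed degree are equivalent. Hence the derivative $\partial_{t_1}\cdots\partial_{t_r}$ at $(1,0,\dots,0)$ is at most $C(\omega_s+n^{-2})$ in absolute value. This derivative is $\epsilon^re^{-\nu\bar v}$ times the inner product in the statement.
\end{proof}

\subsection{Lower bound for $\alpha\le1$}

For a function $H$ of $r$ points of $[0,1]^d$, let $\|H\|_*$ be the infimum of the total mass of $\mu$ over all representations
\[
H(x_1,\dots,x_r)=\int u_1(x_1)\cdots u_r(x_r)\,d\mu(u_1,\dots,u_r),\qquad u_j\in\calU .
\]
The next lemma constructs a kernel that nearly isolates single patients. It is here that parity enters.

\begin{lemma}\label{l:kernel}
Let $\alpha\le1$, $r\ge1$, $r'=2\lfloor r/2\rfloor$ and $\delta\le2^{-6}$. Let $X_1,X_2,\dots$ be independent and uniform on $I$. There is a function $H_r$ such that
\begin{enumerate}
\item[(a)] $H_r(x,\dots,x)=1$;
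\item[(b)] $\EE H_r(X_{i_1},\dots,X_{i_r})^2\le C\delta^d$ whenever the indices are not all equal;
\item[(c)] $\|H_r\|_*\le C\delta^{-r'\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Define
\[
B_\lambda(x_1,\dots,x_k)=\vartheta\Big(\frac{\sum_{i<j}|x_i-x_j|^4}{\lambda^2\sum_{i<j}|x_i-x_j|^2}\Big),
\]
with value one when all the points coincide. It equals one if the points have diameter at most $\lambda$, and zero if their diameter is at least $2k\lambda$. If the points take exactly two values $x$ and $y$, it equals $\vartheta_\lambda:=\vartheta(|x-y|^2/\lambda^2)$.

For $\lambda'\le\lambda\le1$ and $k\le r$, let
\[
G_k(\lambda,\lambda')=B_\lambda(x_1,\dots,x_r)\,B_{\lambda'}(x_1,\dots,x_k).
\]
The function $B_1$ is a smooth, compactly supported function of the differences $x_j-x_1$, so its Fourier transform decays rapidly. A plane wave of frequency $\xi$ has H\"older norm at most $C(1+|\xi|)^\alpha$. Fourier inversion of both factors, with real and imaginary parts treated separately, gives
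\begin{equation}\label{eq:cost}
\|G_k(\lambda,\lambda')\|_*\le C\lambda^{-(r-k)\alpha}(\lambda')^{-k\alpha}.
\end{equation}
Take $H_1=1$. For even $r$, take $H_r=G_1(\delta,\delta)=B_\delta$. Now let $r\ge3$ be odd.

\emph{Step 1: cancellation on pairs.} Consider the polynomials
\[
p_k(j)=\Big\{\binom jk+\binom{r-j}k\Big\}\Big/\binom rk,\qquad k\in\{1,2,4,\dots,r-1\}.
\]
They are invariant under $j\mapsto r-j$ and have degrees $0,2,4,\dots,r-1$. So they form a basis of the invariant polynomials of degree at most $r-1$. Because $r$ is odd, $\prod_{i=1}^{r-1}(1-j/i)$ is such a polynomial. Write it as $\sum_k\gamma_kp_k(j)$. Then $\sum_k\gamma_k=1$, and $\sum_k\gamma_kp_k(j)=0$ for $j=1,\dots,r-1$.

Choose $\lambda_*=8^{-j_*}$, with $j_*$ an integer, such that $\delta^{1/2}\le\lambda_*<8\delta^{1/2}$. Let $H$ be the average of $\sum_k\gamma_kG_k(\lambda_*,\delta)$ over permutations of the arguments. It is bounded and satisfies (a).

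Suppose the arguments consist of $j$ copies of $x$ and $r-j$ copies of $y$, where $0<j<r$ and $|x-y|\ge2\delta$. Since $p_k(j)$ is the probability that $k$ arguments drawn without replacement coincide, $H=\vartheta_{\lambda_*}\sum_k\gamma_kp_k(j)=0$. This proves (b) for two distinct indices. With three or more distinct indices, $H\ne0$ has probability at most $C\lambda_*^{2d}\le C\delta^d$. So $H$ satisfies (b).

By \eqref{eq:cost}, the terms with $k\le r-2$ have norm at most $C\delta^{-(r+k)\alpha/2}\le C\delta^{-(r-1)\alpha}$. Only the term $k=r-1$ is too large for (c).

\emph{Step 2: replacing the last term.} Put $\lambda_j=8^{-j}$ and $\lambda_j'=4^j\delta$ for $0\le j\le j_*$. Then $\lambda'_{j_*}\le\delta^{2/3}\le\lambda_*/2$. Define
\[
G=\sum_{j=0}^{j_*}G_{r-1}(\lambda_j,\lambda'_j)-\sum_{j=0}^{j_*-1}G_{r-1}(\lambda_j,\lambda'_{j+1}).
\]
On the diagonal $G=1$. Suppose the arguments take exactly two values and $\lambda\ge2\lambda'$. Then $G_{r-1}(\lambda,\lambda')$ equals $\vartheta_\lambda$ if $x_1=\dots=x_{r-1}$, and it equals $\vartheta_\lambda\vartheta_{\lambda'}=\vartheta_{\lambda'}$ otherwise. The sum telescopes to $\vartheta_{\lambda_*}$ in the first case and to $\vartheta_\delta$ in the second. So $G=G_{r-1}(\lambda_*,\delta)$ whenever the arguments take at most two values.

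With three or more distinct indices, at least two occur among the first $r-1$. Then $G_{r-1}(\lambda,\lambda')\ne0$ has probability at most $C(\lambda\lambda')^d$. Since $\lambda_j\lambda_j'=2^{-j}\delta$, the $L^2$ norms of the terms of $G$ sum to at most $C\delta^{d/2}$.

Finally, $\lambda_j(\lambda'_j)^{r-1}\ge2^j\delta^{r-1}$, so \eqref{eq:cost} gives $\|G\|_*\le C\delta^{-(r-1)\alpha}$. Replacing $G_{r-1}(\lambda_*,\delta)$ by $G$ in the definition of $H$ yields $H_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower} for $\alpha\le1$]
Take $J\asymp n$ and $\delta=n^{-(1-2\rho)/d}$, which tends to zero. By Lemma~\ref{l:kernel}(a,b),
\[
\sum_ia_r(X_i)\partial_i^r\calL
=\sum_{i_1,\dots,i_r}a_r(X_{i_1})H_r(X_{i_1},\dots,X_{i_r})\,\partial_{i_1}\cdots\partial_{i_r}\calL+Z_r,
\]
where $\EE_0[Z_r^2\mid N]\le C^N\delta^d$. Multiplication by $a_r(x_1)$ increases $\|\cdot\|_*$ by a bounded factor, because $\|a_r\|_\alpha\le C$. Apply Lemma~\ref{l:markov} to a representation of $a_r(x_1)H_r$, and the Cauchy--Schwarz inequality to $Z_r$. With Lemma~\ref{l:score} and Lemma~\ref{l:kernel}(c), this gives
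\[
|\partial_s\Phi_s(u,v)|\le C\epsilon^{-q}\delta^{-q'\alpha}(\omega_s+n^{-2})+C\delta^{d/2}.
\]
Thus \eqref{eq:key} holds with $\sigma=C\delta^{d/2}$ and $\Delta=c\,\epsilon^q\delta^{q'\alpha}$ for every small $c$. By \eqref{eq:rho}, $\epsilon^q\delta^{q'\alpha}\asymp n^{-\rho}$, and $J\delta^d\asymp n^{2\rho}$. So $J\Delta^2\sigma^2\le Cc^2$, and Lemma~\ref{l:dual} applies.
\end{proof}

\subsection{Lower bound for $\alpha>1$}

Here we use the perturbation $v$ of the design. It allows the directions $u_j$ in Lemma~\ref{l:markov} to depend on the positions of the patients.

\begin{proof}[Proof of Theorem~\ref{t:lower} for $1<\alpha<d/(2q)$]
We may assume $\zeta<1$. Put $\rho_+=q(\alpha+1)/(d+2q)<1/2$, and take $J\asymp n^{1+\zeta}$ and $\delta=J^{-(1-2\rho_+)/d}$. Since $\nu\le Cn^{-\zeta}$, there is a fixed $N_0$ such that the event $N>N_0$ contributes at most $n^{-2}$ to $\partial_s\Phi_s$ and to the inner product in Lemma~\ref{l:markov}. Constants may now depend on $N_0$.

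\emph{Step 1: bounded weights.} Let $1\le k\le N_0$, and let $v_1,\dots,v_k$ be measurable functions bounded by one. In Lemma~\ref{l:markov}, take $1+v=t_0+\sum_{j=1}^kt_jv_j$ with $|t_0-1|+\sum_{j\ge1}|t_j|\le\gamma$. Restricted to $N\le N_0$, the inner product is a polynomial of degree at most $N_0$ in $(t_0,\dots,t_k)$. Its coefficients therefore obey the bound of that lemma, with a larger constant. Only $N=k$ contributes to the coefficient of $t_1\cdots t_k$. Since $F$ and $\nabla^r\calL$ are symmetric in the patients, we obtain
\begin{equation}\label{eq:weights}
\Big|\Big\langle F,\ \1_{\{N=k\}}\prod_{j=1}^kv_j(X_j)\,\nabla^r\calL[u_1,\dots,u_r]\Big\rangle\Big|\le C\epsilon^{-r}(\omega_s+n^{-2}).
\end{equation}

\emph{Step 2: isolating a patient.} On the event $N=k$, the polynomial
\[
\ell(y)=\prod_{j=2}^k\frac{(y-X_j)^\top(X_1-X_j)}{|X_1-X_j|^2}
\]
equals one at $X_1$ and zero at the other points. Hence $\partial_1^r\calL=\nabla^r\calL[\ell,\dots,\ell]$.

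Choose a smooth $\varphi\ge0$, supported in an annulus, with $\sum_{l\ge0}\varphi(2^l\xi)=1$ for $0<|\xi|\le\sqrt d$. Put
\[
\Gamma=\sum_{l_2+\dots+l_k\le\log_2(1/\delta)}\ \prod_{j=2}^k\varphi\big(2^{l_j}(X_1-X_j)\big),
\]
with $\Gamma=1$ if $k=1$. The sum has at most $C(\log n)^k$ terms, and $0\le\Gamma\le1$. Each omitted term has mean at most $C2^{-d\sum_jl_j}$, so
\[
\EE_0[(1-\Gamma)^2\mid N=k]\le C\delta^d(\log n)^k .
\]

Multiply one term of $\Gamma$ by $\ell(y_1)\cdots\ell(y_r)$ and expand the inner products. We get a bounded number of terms. Each is a product of monomials in the individual $y$'s, monomials in the individual $X$'s, and factors
\[
2^{rl_j}\,\tilde\varphi_j\big(2^{l_j}(X_1-X_j)\big),\qquad 2\le j\le k.
\]
Here $\tilde\varphi_j(\xi)$ is $\varphi(\xi)|\xi|^{-2r}$ times a monomial of degree $r$, so it is smooth with compact support. By Fourier inversion, the product of these factors is a mixture of functions $\prod_jv_j(X_j)$ with $|v_j|\le1$. The mixture has total mass at most $C2^{r\sum_jl_j}\le C\delta^{-r}$.

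The factors $a_r(X_1)$ and $1+v(X_j)$ can be absorbed into the $v_j$. So \eqref{eq:weights} gives
\[
\Big|\Big\langle F,\ \1_{\{N=k\}}\,\Gamma\prod_j\{1+v(X_j)\}\,a_r(X_1)\,\partial_1^r\calL\Big\rangle\Big|
\le C(\epsilon\delta)^{-r}(\log n)^k(\omega_s+n^{-2}).
\]

\emph{Step 3: conclusion.} Bound the part with $1-\Gamma$ by the Cauchy--Schwarz inequality. Treat the other patients in the same way, and sum over $r\le q$ and $k\le N_0$. By Lemma~\ref{l:score}, \eqref{eq:key} holds with
\[
\Delta=c\,(\epsilon\delta)^q(\log n)^{-N_0},\qquad \sigma=C\delta^{d/2}(\log n)^{N_0/2}+n^{-2}.
\]
We have $(\epsilon\delta)^q\asymp J^{-\rho_+}$ and $J\delta^d=J^{2\rho_+}$, so $J\Delta^2\sigma^2\to0$. Since $\rho_+<1$, we also have $\Delta\ge n^{-\rho_+-\zeta}$ for large $n$. Lemma~\ref{l:dual} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{al} Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

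\bibitem{b} Bonhomme, S. (2012) Functional differencing. \emph{Econometrica}, \textbf{80}, 1337--1385.

\bibitem{bjw} Bonhomme, S., Jochmans, K. and Weidner, M. (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem{dmrw} Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

\bibitem{gwp} Gail, M. H., Wieand, S. and Piantadosi, S. (1984) Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, \textbf{71}, 431--444.

\bibitem{gh} Gao, Z. and Hastie, T. (2021) Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002) \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

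\bibitem{hw} Honor\'e, B. E. and Weidner, M. (2020) Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

\bibitem{js} Jin, J. and Syrgkanis, V. (2025) Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

\bibitem{kbrw} Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024) Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, \textbf{52}, 793--816.

\bibitem{lns} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, \textbf{113}, 221--253.

\bibitem{lzz} Liu, M., Zhang, Y. and Zhou, D. (2021) Double/debiased machine learning for logistic partially linear model. \emph{Econometrics Journal}, \textbf{24}, 559--588.

\bibitem{msz} Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

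\bibitem{nw} Nie, X. and Wager, S. (2021) Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika}, \textbf{108}, 299--319.

\bibitem{pw} Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{r08} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

\bibitem{r09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, \textbf{3}, 1305--1321.

\bibitem{r88} Robinson, P. M. (1988) Root-$N$-consistent semiparametric regression. \emph{Econometrica}, \textbf{56}, 931--954.

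\bibitem{ss} Severini, T. A. and Staniswalis, J. G. (1994) Quasi-likelihood estimation in semiparametric models. \emph{Journal of the American Statistical Association}, \textbf{89}, 501--511.

\bibitem{sgwh} Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, \textbf{48}, 3589--3618.

\bibitem{trr} Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010) On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, \textbf{97}, 171--180.

\end{thebibliography}

\end{document}
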